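# A Globally Convergent One-Step Scheme for the Trace Quotient Problem without an Eigenvalue Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study Iterative Trace Ratio (ITR) schemes that replace the eigenvalue problem of each iteration by one step of an inner algorithm. Shen, Diepold and Hüper showed that such a scheme is locally quadratically fast if the inner algorithm is, the maximizer is unique, and the iterates converge to it. We construct a safeguarded scheme that converges to a global maximizer from every initial point, without any eigenvalue gap. For k-dimensional subspaces, an iteration uses O(k) shifted factorizations and eigenvalue problems of size O(k log k). In exact arithmetic, and given the norm of the numerator matrix up to a constant factor, relative accuracy ε is reached in O(log(kκ/ε)) iterations. Here κ is a condition number of the denominator and the implied constant is absolute. With q back-substitutions per factorization in the local step, the iterates converge with order at least 2q, even if the maximizers are not isolated. We also prove a global bound, sharp up to a constant factor, for ITR with any inner step that achieves a fixed fraction of the possible gain.**

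## I. INTRODUCTION

Linear discriminant analysis and several other methods of dimensionality reduction select a subspace by maximizing a *trace quotient*, *cf.* [2], [3],

$$f\colon Gr(k,m)\to\mathbb R,\qquad f(P):=\frac{\operatorname{tr}(PA)}{\operatorname{tr}(PB)}.\tag{1}$$

Here $1\le k<m$, and the Graßmann manifold $Gr(k,m)$ consists of the rank-$k$ orthogonal projectors on $\mathbb R^m$. We assume that $A$ and $B$ are symmetric positive semi-definite and that $\operatorname{tr}(PB)>0$ for all $P$. The ratio of the largest to the smallest value of $\operatorname{tr}(PB)$ is denoted by $\kappa$. It never exceeds the condition number of $B$.

The Iterative Trace Ratio (ITR) algorithm [2], an instance of Dinkelbach's method [4], computes a dominant eigenspace of $A-f(P_n)B$ at each iteration. Zhang, Liao and Ng proved that it converges globally with linear rate $1-1/\kappa$, and quadratically in the presence of an eigenvalue gap [5]. Without a gap they obtained superlinear convergence of the values [6]. Radzik's analysis of Dinkelbach's method [7] gives a logarithmic dependence on $\kappa$, and orders above two are obtained in [8] under smoothness assumptions. All of these results require exact solutions of the subproblems.

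Shen, Diepold and Hüper [1] proposed to take only one step $s_\eta$ of an algorithm for maximizing $\operatorname{tr}(P(A-\eta B))$, i.e., to iterate the map

$$s(P):=s_{f(P)}(P).\tag{2}$$

Their realization, RQI-ITR, solves $k$ shifted linear systems per iteration. Their main result [1, Theorem 3] concerns differentiable, quadratically fast $s_\eta$. It states that *if* the iterates converge to the *unique* global maximizer, then they do so quadratically. The convergence hypothesis cannot simply be deleted: for $k=1$ and $B=I$, RQI-ITR is the Rayleigh quotient iteration, which is attracted by every simple eigenvector.

Later work treats Lanczos-type inner solvers [9] and a Davidson-type method [10]. For the latter, monotonicity and approximation bounds are proved, but not convergence from every start. General regularized Newton methods are locally quadratic at suitable non-isolated optima [11], and trust-region methods admit global bounds that depend on strict saddle parameters [12].

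Our main result, Theorem 2, adds a safeguard to (2) and improves [1, Theorem 3] in three respects.

1. The values converge to the global maximum from every start. The geometric rate is an absolute constant, independent of $k$, $m$, $\kappa$ and all eigenvalue gaps.
2. With a suitable inner step, the projectors converge to a single maximizer, whether or not the maximizer is unique.
3. For this step and any prescribed $q\ge1$, the order of convergence is at least $2q$, from an explicitly bounded iteration on. Each iteration uses $O(k)$ factorizations, regardless of $q$.

To our knowledge, no previous one-step ITR scheme has these guarantees. Theorem 1 gives global and gap-free convergence criteria for (2) without a safeguard.

Several ingredients are classical. Directions of curvature are extracted from a failed Cholesky factorization as in [13]. Our search space combines Jacobi–Davidson corrections [14] with rational Krylov vectors [15]. The local step is a Riccati refinement with a frozen Sylvester operator, *cf.* [16], with Levenberg–Marquardt damping as in [17], [18]. Reusing a damped factorization under an error bound appears in [19], where two solves give order three. The structure of (1) allows two solves to give order four.

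Section II fixes the notation, and Section III provides estimates for the trace quotient. Section IV contains the algorithms and the convergence theorems. Section V shows in which sense the global bounds are optimal.

## II. MATHEMATICAL PRELIMINARIES

We exclude the trivial case of constant $f$. Let $\tau(P):=\operatorname{tr}(PB)$, with minimum $\tau_-$ and maximum $\tau_+$, so that $\kappa=\tau_+/\tau_-$. Put $\eta^*:=\max f$ and

$$\Phi(\eta):=A-\eta B,\qquad \varphi(\eta):=\max_{P\in Gr(k,m)}\operatorname{tr}(P\Phi(\eta)).$$

By Ky Fan's principle, $\varphi(\eta)$ is the sum of the $k$ largest eigenvalues of $\Phi(\eta)$. The identity

$$\operatorname{tr}(P\Phi(\eta))=\tau(P)\,(f(P)-\eta)\tag{3}$$

shows that $\varphi$ is decreasing and that

$$\tau_-(\eta^*-\eta)\le\varphi(\eta)\le\tau_+(\eta^*-\eta)\qquad\text{for }\eta\le\eta^*.\tag{4}$$

Define the *deficit* and the *residual* of $P$ by

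$$\delta_\eta(P):=\varphi(\eta)-\operatorname{tr}(P\Phi(\eta)),\qquad r_\eta(P):=\|(I-P)\Phi(\eta)P\|_F .$$

A subscript $*$ stands for $\eta=\eta^*$. By (3),

$$\delta_{f(P)}(P)=\varphi(f(P)),\qquad \delta_*(P)=\tau(P)(\eta^*-f(P)).\tag{5}$$

Let $\mathcal M$ be the set of global maximizers of $f$, and let $e(P)$ be the Frobenius distance from $P$ to $\mathcal M$. With $\lambda_1\ge\dots\ge\lambda_m$ the eigenvalues of $\Phi^*:=\Phi(\eta^*)$, set

$$\gamma:=\min\{\lambda_i-\lambda_j\mid i\le k<j,\ \lambda_i>\lambda_j\},\quad L:=\|\Phi^*\|_2,\quad \Gamma:=\frac{2\kappa L}{\gamma}\ge1.\tag{6}$$

Since $f$ is not constant, $\lambda_1>\lambda_m$. Thus $\gamma$ is defined and positive, also when $\lambda_k=\lambda_{k+1}$. The algorithms do not use the quantities in (6).

Given $P=XX^\top$, complete $X$ to an orthogonal matrix $U=[X\ X_\perp]$. For symmetric $S$, denote the blocks of $U^\top SU$ by $S_{ij}$. The eigenvalues of $S_{11}$ are the *Ritz values*, and $X$ is a *Ritz basis* if $S_{11}$ is diagonal.

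For $Z\in\mathbb R^{(m-k)\times k}$, let $P(Z)$ be the projector onto the range of $X+X_\perp Z$. This chart has the inverse $\Pi\mapsto\Pi_{21}\Pi_{11}^{-1}$. On Frobenius balls of a small absolute radius about $0$ and $P$, both maps are Lipschitz with absolute constants. For $S=\Phi(\eta)$, define

$$\mathcal R_\eta(Z):=\begin{bmatrix}-Z&I\end{bmatrix}U^\top SU\begin{bmatrix}I\\ Z\end{bmatrix}=S_{21}+S_{22}Z-ZS_{11}-ZS_{12}Z.\tag{7}$$

If $\|Z\|_2\le1$, the two outer factors have singular values in $[1,\sqrt2]$. Moreover $\|B\|_2\le\tau_+$, and $\|B\Pi\|_F\le\tau_+$ for all $\Pi\in Gr(k,m)$. Hence

$$\begin{gathered} r_\eta(P(Z))\le\|\mathcal R_\eta(Z)\|_F\le2r_\eta(P(Z)),\\ |r_\eta(P)-r_\xi(P)|\le\tau_+|\eta-\xi|,\qquad \|\mathcal R_\eta(Z)-\mathcal R_\xi(Z)\|_F\le2\tau_+|\eta-\xi|.\end{gathered}\tag{8}$$

By a *shifted factorization* we mean a triangular factorization of $zI-S_{22}$ with $z\in\mathbb C$. One can avoid $X_\perp$ by using $(I-P)(zI-S)(I-P)+P$, which differs from $zI-S$ by a matrix of rank at most $2k$. For real $z$, a Cholesky attempt either certifies $zI-S_{22}\succ0$ or meets a non-positive pivot. In the second case, back-substitution gives a *witness*, i.e., a unit vector $w\in\ker P$ with $w^\top Sw\ge z$.

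We work in exact arithmetic and regard small symmetric eigenvalue problems as solved exactly. As for RQI-ITR, the intended setting is that $k\ll m$ and that shifted systems are cheap because of their structure.

## III. ANALYSIS OF THE TRACE QUOTIENT

We begin with error bounds that do not require a unique maximizer. Bounds of this kind are known for quadratic problems with orthogonality constraints [20]. We prove a version with the constants needed below.

*Lemma 1:* Let $P\in Gr(k,m)$ and $e=e(P)$. Then

$$\frac\gamma4e^2\le\delta_*(P)\le Le^2,\qquad \tau_+(\eta^*-f(P))\le\kappa Le^2,\qquad r_*(P)\le2Le.\tag{9}$$

If $e\le1$, then also $r_*(P)\ge\gamma e/4$.

*Proof:* Let $\mu=(\lambda_k+\lambda_{k+1})/2$. Let $\Pi_+,\Pi_0,\Pi_-$ be the spectral projectors of $\Phi^*$ for the eigenvalues above, at and below $\mu$. Put

$$a=\operatorname{tr}((I-P)\Pi_+),\qquad b=\operatorname{tr}(P\Pi_-),\qquad k_0=k-\operatorname{rank}\Pi_+.$$

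Every eigenvalue other than $\mu$ has distance at least $\gamma/2$ from $\mu$. Splitting $\Phi^*-\mu I$ into its positive and negative parts gives

$$\delta_*(P)=\operatorname{tr}\big((I-P)(\Phi^*-\mu I)_+\big)+\operatorname{tr}\big(P(\Phi^*-\mu I)_-\big)\ge\frac\gamma2(a+b).$$

Choose a matrix $X_0$ with $k_0$ orthonormal columns in $\operatorname{range}P\cap\ker\Pi_+$. Choose a rank-$k_0$ projector $\Pi'\preceq\Pi_0$ whose range contains that of $\Pi_0X_0$. Then $\Pi_++\Pi'\in\mathcal M$, and

$$\operatorname{tr}(P\Pi')\ge\|\Pi_0X_0\|_F^2\ge k_0-b.$$

Therefore $e^2\le2k-2\operatorname{tr}(P(\Pi_++\Pi'))\le2(a+b)$, which proves the first inequality.

Next, let $P^*\in\mathcal M$ be nearest to $P$, and let $\psi_l$ be the nonzero principal angles between them. Then $e^2=2\sum_l\sin^2\psi_l$. There are orthonormal vectors $v_l\in\operatorname{range}P^*$ and $u_l\in\ker P^*$ such that $P$ arises from $P^*$ by replacing $v_l$ with

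$$x_l=\cos\psi_l\,v_l+\sin\psi_l\,u_l.$$

The vectors $y_l=-\sin\psi_l\,v_l+\cos\psi_l\,u_l$ lie in $\ker P$. Since $P^*$ commutes with $\Phi^*$,

$$\delta_*(P)=\sum_l\sin^2\psi_l\,(v_l^\top\Phi^*v_l-u_l^\top\Phi^*u_l)\le Le^2 .$$

Together with (5), this gives the bound on $\eta^*-f(P)$. Also $r_*(P)\le\|[\Phi^*,P-P^*]\|_F\le2Le$.

Finally, if $e\le1$, then $\sum_l\tan^2\psi_l\le e^2$, and so

$$\frac\gamma4e^2\le\delta_*(P)=-\sum_l\tan\psi_l\;y_l^\top\Phi^*x_l\le e\,r_*(P).\qquad■$$

The next lemma compares a deficit with a concave quadratic model. It holds globally, with no smallness assumption on the off-diagonal block.

*Lemma 2:* Let

$$N=\begin{bmatrix}F&R^\top\\R&-E\end{bmatrix},\qquad F\in\mathbb R^{\nu\times\nu},\quad F\succeq0,\quad E\succeq0.$$

Let $G(N)$ be the sum of the $\nu$ largest eigenvalues of $N$, minus $\operatorname{tr}F$. Put

$$Q(V):=2\operatorname{tr}(R^\top V)-\operatorname{tr}(V^\top EV)-\operatorname{tr}(VFV^\top).$$

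Then

$$\frac12\max_{\|V\|_2\le1}Q(V)\le G(N)\le\max_{\|V\|_2\le1}Q(V).\tag{10}$$

*Proof:* The number $G(N)$ is the maximum, over rank-$\nu$ projectors $\Pi$, of

$$2\operatorname{tr}(R^\top\Pi_{21})-\operatorname{tr}(E\Pi_{22})-\operatorname{tr}(F(I-\Pi_{11})).\tag{11}$$

For $V=\Pi_{21}$, the equation $\Pi^2=\Pi$ gives $VV^\top\preceq\Pi_{22}$ and $V^\top V\preceq I-\Pi_{11}$. Thus (11) is at most $Q(V)$.

Conversely, write the singular value decomposition of a contraction $V$ as $\sum_l\sin(2\psi_l)u_lv_l^\top$, with $0<\psi_l\le\pi/4$. Rotate each $v_l$ towards $u_l$ by the angle $\psi_l$. The resulting projector satisfies

$$\Pi_{21}=V/2,\qquad \Pi_{22}\preceq VV^\top/2,\qquad I-\Pi_{11}\preceq V^\top V/2.$$

For this projector, (11) is at least $Q(V)/2$. ■

We now show that partial progress on the subproblems gives a rate independent of $\kappa$. Radzik [7] uses a product of value and slope as a potential for exact subproblems. To allow small gains, we replace the slope by the largest denominator on a superlevel set.

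*Lemma 3:* Let $\eta_n=f(P_n)$ be nondecreasing, and put

$$T_n:=\max\{\tau(P)\mid f(P)\ge\eta_n\}.$$

Let $0<\alpha\le1$, and let $\Delta_n\ge\varphi(\eta_n)$ be a nonincreasing sequence. Suppose that for each $n$,

$$\Delta_{n+1}\le\Delta_n/2\qquad\text{or}\qquad\eta_{n+1}-\eta_n\ge\alpha\Delta_n/T_n.\tag{12}$$

Then, with $\ell=\lceil2/\alpha\rceil$,

$$\tau_-(\eta^*-\eta_n)\le\delta_*(P_n)\le\kappa\Delta_0\,2^{-\lfloor n/\ell\rfloor}.\tag{13}$$

*Proof:* The sequence $T_n$ is nonincreasing. We claim that

$$T_{n+\ell}\Delta_{n+\ell}\le T_n\Delta_n/2.$$

This is clear if the first alternative in (12) occurs at one of the indices $n,\dots,n+\ell-1$. Otherwise $\eta_{n+\ell}-\eta_n\ge2\Delta_{n+\ell}/T_n$. Applying (3) to a projector that attains $T_{n+\ell}$ gives

$$T_{n+\ell}(\eta_{n+\ell}-\eta_n)\le\varphi(\eta_n)\le\Delta_n,$$

and the claim follows. By (4) and (5), $\delta_*(P_n)\le T_n\Delta_n/\tau_-$. Since $T_0\le\tau_+$, we obtain (13). ■

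To verify (12), we shall use the following consequence of (3):

$$\operatorname{tr}(P\Phi(\eta_n))=g\ge0\quad\Longrightarrow\quad f(P)-\eta_n\ge g/T_n.\tag{14}$$

## IV. GENERAL ITR AND A GLOBALLY CONVERGENT REALIZATION

Since $\mathcal M$ need not be a single point, we measure local speed by the distance to $\mathcal M$. A map $s\colon Gr(k,m)\to Gr(k,m)$ is said to have *order $p\ge2$ with constant $K\ge1$* if $Ke(P)\le1/2$ implies

$$Ke(s(P))\le(Ke(P))^p,\qquad\|s(P)-P\|_F\le Ke(P).\tag{15}$$

*Lemma 4:* Let $s$ have order $p$ with constant $K$, and let $Ke(P_0)\le1/2$. Then the sequence $P_{j+1}=s(P_j)$ converges to some $P^*\in\mathcal M$, and

$$\|P_j-P^*\|_F\le2\cdot2^{-p^j},\qquad\|P_{j+1}-P^*\|_F\le2K^p\|P_j-P^*\|_F^p.\tag{16}$$

*Proof:* By (15), $Ke(P_j)\le2^{-p^j}$ and $e(P_{j+1})\le e(P_j)/2$. Summing the step lengths shows that the sequence has a limit $P^*\in\mathcal M$, with

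$$e(P_j)\le\|P_j-P^*\|_F\le2Ke(P_j).$$

Both estimates follow. ■

Our first theorem concerns the general scheme (2). It assumes neither differentiability of $s_\eta$ nor uniqueness of the maximizer.

*Theorem 1:* Let $0<\alpha\le1$. Suppose that for every $P$, with $\eta=f(P)$,

$$\delta_\eta(s_\eta(P))\le(1-\alpha)\,\delta_\eta(P).\tag{17}$$

Then, from every $P_0$, the iterates of (2) satisfy

$$\eta^*-f(P_n)\le\kappa^2\,2^{-\lfloor n/\ell\rfloor}\,(\eta^*-f(P_0)),\qquad\ell=\lceil2/\alpha\rceil.\tag{18}$$

Suppose in addition that for some $c$ and all $P$ near $\mathcal M$, again with $\eta=f(P)$,

$$r_\eta(s_\eta(P))\le c\,r_\eta(P)^2,\qquad\|s_\eta(P)-P\|_F\le c\,r_\eta(P).\tag{19}$$

Then $P_n$ converges quadratically to a global maximizer.

*Proof:* By (5) and (17), $\operatorname{tr}(P_{n+1}\Phi(\eta_n))\ge\alpha\varphi(\eta_n)$. By (14), Lemma 3 applies with $\Delta_n=\varphi(\eta_n)$. Together with (4), this gives (18). By Lemma 1, $e(P_n)\to0$.

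Now assume (19), and let $e=e(P)$ be small. Equations (8) and (9) give $r_\eta(P)=O(e)$. Therefore $\|s(P)-P\|_F=O(e)$, and

$$r_*(s(P))\le c\,r_\eta(P)^2+\kappa Le^2=O(e^2).$$

Lemma 1 yields $e(s(P))=O(e^2)$. Thus $s$ has order two with some constant, and Lemma 4 applies. ■

In the rest of this section we construct steps with such global and local behavior from shifted factorizations. The global step first exchanges vectors until the two diagonal blocks of $\Phi(\eta)$ are almost spectrally separated. It then exploits the model of Lemma 2. Put $J:=\lceil\log_2(33k)\rceil$.

**Algorithm 1: Global Step**

Step 1: Given $P\in Gr(k,m)$, $\eta\in\mathbb R$ and $\Delta>0$, set $S=\Phi(\eta)$ and $\sigma=\Delta/(16k)$.

Step 2: Compute a Ritz basis $x_1,\dots,x_k$ of $P$, with Ritz values $\theta_1\ge\dots\ge\theta_k$. Attempt a Cholesky factorization of
$$D=(\theta_k+\sigma)I-S_{22}.$$
If it succeeds, go to Step 4.

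Step 3: With a witness $w$, update $P\leftarrow P-x_kx_k^\top+ww^\top$. If this was the $k$-th exchange, return $\widehat P=P$. Otherwise go to Step 2.

Step 4: Let $d_j=\theta_j-\theta_k$, and let $R_j$ be the $j$-th column of $R=S_{21}$. Call $j$ *far* if $d_j\ge\Delta$, and *near* otherwise. Let $\mathcal U$ be spanned by
$$(D+(\sigma+d_j)I)^{-1}R_j\quad(j\text{ far}),\qquad(D+2^l\sigma I)^{-1}R_j\quad(j\text{ near},\ 0\le l\le J).$$

Step 5: Return a rank-$k$ projector $\widehat P$ that maximizes $\operatorname{tr}(\widehat PS)$ among those with range in $\operatorname{range}X\oplus X_\perp\mathcal U$.

Step 5 is a symmetric eigenvalue problem of size at most $k(J+2)$.

*Lemma 5:* Let $P$ be the input of Algorithm 1, and let $g=\operatorname{tr}((\widehat P-P)S)$. Then $g\ge0$. If $\delta_\eta(P)\ge\Delta/2$, then $g\ge\Delta/16$.

*Proof:* Each exchange gains at least $\sigma$, and Step 5 loses nothing. Hence $g\ge0$, and $k$ exchanges give $g\ge\Delta/16$.

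Suppose therefore that Step 4 is reached, at a projector $P'$. Let $g_1\ge0$ be the gain of the exchanges and $g_2$ that of Step 5. Apply Lemma 2 with $F=\operatorname{diag}(d_j)$ and $E=D+\sigma I$. In the current basis,

$$N=S-\theta_kI-2\sigma(I-P').$$

For every $\Pi\in Gr(k,m)$, the gains $\operatorname{tr}((\Pi-P')S)$ and $\operatorname{tr}((\Pi-P')N)$ differ by $2\sigma\operatorname{tr}(\Pi(I-P'))\in[0,\Delta/8]$, the first being the larger. Consequently

$$\delta_\eta(P')\le G(N)+\Delta/8,\qquad g_2\ge G(N_{\mathcal U}),\tag{20}$$

where $N_{\mathcal U}$ is the compression of $N$ to $\mathbb R^k\oplus\mathcal U$.

Let $Q_{\rm f}$ and $Q_{\rm n}$ be the maxima of $Q$ over contractions supported on the far and on the near columns, respectively. Since $F$ is diagonal, $Q$ is a sum over columns. Thus (10) gives

$$G(N)\le Q_{\rm f}+Q_{\rm n}.\tag{21}$$

*Far columns.* Let $Z$ have the columns $(E+d_jI)^{-1}R_j$ for far $j$, and zero columns otherwise. It maximizes $Q$ among all matrices supported on the far columns. The value $a=Q(Z)$ satisfies $a\ge Q_{\rm f}$ and $a\ge\Delta\|Z\|_F^2$.

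If $a>0$, take $t=\min\{1,\sqrt{\Delta/a}\}$. Then $tZ$ is a contraction with columns in $\mathcal U$, and

$$Q(tZ)=(2t-t^2)a\ge\min\{a,\Delta\}.$$

Lemma 2, applied to $N_{\mathcal U}$, gives

$$g_2\ge\tfrac12\min\{Q_{\rm f},\Delta\}.\tag{22}$$

This also holds if $a=0$.

*Near columns.* Let $F_{\rm n}$ and $R_{\rm n}$ be the parts of $F$ and $R$ belonging to the $\nu\ge1$ near indices. Define

$$N(t)=\begin{bmatrix}F_{\rm n}&tR_{\rm n}^\top\\tR_{\rm n}&-E\end{bmatrix},$$

and let $\widetilde N$ be the compression of $N(1)$ to $\mathbb R^\nu\oplus\mathcal U$. Keeping the far Ritz vectors fixed shows that $g_2\ge G(\widetilde N)$.

Fix $\lambda\in[0,2\Delta]$, and put $\omega=\sigma+\lambda\le33k\sigma$. Some $\omega'=2^l\sigma$ with $0\le l\le J$ lies in $[\omega,2\omega]$. For $y=R_{\rm n}x$, the vector $(D+\omega'I)^{-1}y$ belongs to $\mathcal U$. Using it as a trial vector gives

$$\max_{v\in\mathcal U}\big(2y^\top v-v^\top(D+\omega I)v\big)\ge\tfrac34\,y^\top(D+\omega I)^{-1}y.\tag{23}$$

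Indeed, for every eigenvalue $d$ of $D$, the ratio $\rho=(d+\omega)/(d+\omega')$ lies in $[1/2,1]$, so that $2\rho-\rho^2\ge3/4$.

Set $t=\sqrt3/2$, and add $x^\top(F_{\rm n}-\lambda I)x$ to both sides of (23). The result says that the Schur complement of the lower right block of $\widetilde N-\lambda I$ dominates that of $N(t)-\lambda I$. Both lower right blocks are negative definite. By Sylvester's law of inertia, $\widetilde N$ has at least as many eigenvalues above $\lambda$ as $N(t)$.

Write $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue. By interlacing, $\lambda_j(\widetilde N)\ge\lambda_j(F_{\rm n})\ge0$ for $j\le\nu$. As $\lambda\in[0,2\Delta]$ was arbitrary, we conclude that

$$\lambda_j(\widetilde N)\ge\min\{\lambda_j(N(t)),2\Delta\},\qquad j\le\nu.$$

If $\lambda_1(N(t))>2\Delta$, then $G(\widetilde N)\ge2\Delta-\lambda_1(F_{\rm n})\ge\Delta$. Otherwise $G(\widetilde N)\ge G(N(t))$. In that case, apply Lemma 2 to $N(t)$ with the trial matrix $tV$, where $V$ attains $Q_{\rm n}$. This gives $G(N(t))\ge t^2Q_{\rm n}/2$. In both cases,

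$$g_2\ge\min\{\tfrac38Q_{\rm n},\Delta\}.\tag{24}$$

Combining (20)–(22) and (24) with $\delta_\eta(P')=\delta_\eta(P)-g_1$, we obtain

$$g=g_1+g_2\ge\min\Big\{\frac\Delta2,\ \frac3{16}\Big(\delta_\eta(P)-\frac\Delta8\Big)\Big\}.$$

For $\delta_\eta(P)\ge\Delta/2$, the right-hand side is at least $9\Delta/128>\Delta/16$. ■

The local step uses $k$ shifts, as RQI-ITR does, but moves them off the real axis. This controls the motion along $\mathcal M$, where the Hessian of $f$ is singular.

**Algorithm 2: Local Step with $q$ Corrections**

Step 1: Given $P$, set $S=\Phi(f(P))$ and $r=\|S_{21}\|_F$. If $r=0$, return $P$.

Step 2: Compute a Ritz basis, with Ritz values $\theta_j$. Factorize the $k$ matrices $S_{22}-(\theta_j+\mathrm ir)I$. Set $Z_0=0$.

Step 3: For $l=0,\dots,q-1$, set $\xi_l=f(P(Z_l))$ and $Z_{l+1}=Z_l-Y_l$, where the $j$-th column of $Y_l$ is
$$\operatorname{Re}\big((S_{22}-(\theta_j+\mathrm ir)I)^{-1}\,[\mathcal R_{\xi_l}(Z_l)]_j\big).$$

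Step 4: Return $P(Z_q)$.

Here $[\cdot]_j$ denotes the $j$-th column. All matrices in Step 2 are invertible, so the step is defined on the whole of $Gr(k,m)$.

*Lemma 6:* There is an absolute constant $C_0$ such that, for every $q\ge1$, Algorithm 2 has order $2q$ with constant $K=C_0\Gamma^3$.

*Proof:* Scaling $A$ changes neither the step nor $\Gamma$, so assume $L=1$. Let $e=e(P)\le1/(2K)$. If $e=0$, then $r=0$ and there is nothing to prove. Let $e>0$. Below, $C$ and the constants in $O(\cdot)$ are absolute and independent of $C_0$, which is taken sufficiently large. Matrix errors are measured in the Frobenius norm.

Define the self-adjoint operators

$$\mathcal HZ=S_{22}Z-ZS_{11},\qquad\mathcal H_r^\dagger=\mathcal H(\mathcal H^2+r^2)^{-1}.$$

Then $Y_l=\mathcal H_r^\dagger\mathcal R_{\xi_l}(Z_l)$. Since $\kappa e\le\gamma/8$, Lemma 1 and (8) give

$$\gamma e/8\le r\le3e,\qquad\|S-\Phi^*\|_2\le\kappa e^2.\tag{25}$$

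By interlacing, the ordered eigenvalues of $\Phi^*_{11}$ are at most $\lambda_1,\dots,\lambda_k$, and those of $\Phi^*_{22}$ are at least $\lambda_{k+1},\dots,\lambda_m$. In each block the differences sum to $\delta_*(P)\le e^2$. Every eigenvalue $h$ of $\mathcal H$ is therefore within $4\kappa e^2$ of $\{0\}\cup[-2,-\gamma]$. So either $|h|\le4\kappa e^2$ or $|h|\ge\gamma/2$. In operator norm,

$$\|\mathcal H_r^\dagger\|\le\max\{4\kappa e^2/r^2,\,2/\gamma\}\le64\Gamma^2.\tag{26}$$

Moreover,

$$0\preceq\mathcal H\mathcal H_r^\dagger\preceq I,\qquad(I-\mathcal H\mathcal H_r^\dagger)\mathcal H=r^2\mathcal H_r^\dagger.\tag{27}$$

Put $e_l=e(P(Z_l))$. We prove by induction that

$$Ke_l\le(Ke)^{2l}\qquad(l\ge1).\tag{28}$$

Let $l\ge0$, and suppose that (28) holds for the indices $1,\dots,l$. Then $e_j\le2^{-j}e$ for $0\le j\le l$. Applying (8), (9) and (26) successively for $j=0,\dots,l$ gives

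$$\|Y_j\|_F\le64\Gamma^2(4e_j+2\kappa e_j^2)\le320\Gamma^2e_j,\qquad\|Z_{j+1}\|_F\le640\Gamma^2e.\tag{29}$$

For large $C_0$, all these points lie well inside the ball on which the chart is bi-Lipschitz. A point of $\mathcal M$ nearest to $P(Z_l)$ thus has the form $P(Z^*)$, with

$$\|Z_l-Z^*\|_F\le Ce_l,\qquad\mathcal R_*(Z^*)=0.$$

For $Z,Z'$ of norm $O(\Gamma^2e)$, equations (7) and (25) and the bound $\|\Phi^*_{12}\|_F\le2e$ imply

$$\mathcal R_*(Z)-\mathcal R_*(Z')=\mathcal H(Z-Z')+O(\Gamma^2e^2\|Z-Z'\|_F).\tag{30}$$

Thus the frozen operator $\mathcal H$ is accurate to second order in $e$. We apply (30) to the pairs $(Z_l,Z^*)$ and $(Z_{l+1},Z_l)$. Using (27), (29) and $\|\mathcal R_{\xi_l}(Z_l)-\mathcal R_*(Z_l)\|_F\le2\kappa e_l^2$, we get

$$\begin{aligned}\mathcal R_*(Z_l)&=\mathcal H(Z_l-Z^*)+O(\Gamma^2e^2e_l),\\ \mathcal R_*(Z_{l+1})&=(I-\mathcal H\mathcal H_r^\dagger)\mathcal R_*(Z_l)+O(\kappa e_l^2+\Gamma^4e^2e_l).\end{aligned}$$

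Substitute the first line into the second. By (25)–(27),

$$\|\mathcal R_*(Z_{l+1})\|_F\le C(\kappa e_l^2+\Gamma^4e^2e_l).$$

By (29), $e_{l+1}\le1$. Hence Lemma 1 and (8) give $e_{l+1}\le C(\Gamma e_l^2+\Gamma^5e^2e_l)$. For large $C_0$, this implies

$$Ke_{l+1}\le\tfrac12(Ke_l)^2+\tfrac12(Ke)^2\,Ke_l.$$

For $l=0$, the right-hand side is at most $(Ke)^2$. For $l\ge1$, it is at most $(Ke)^{2l+2}$. This proves (28).

Finally, (29) gives $\|P(Z_q)-P\|_F\le C\Gamma^2e\le Ke$. ■

We now combine the global step with an arbitrary map $s\colon Gr(k,m)\to Gr(k,m)$.

**Algorithm 3: Safeguarded ITR Algorithm**

Step 1: Choose any $P_0\in Gr(k,m)$ and any $\Delta_0\ge k\|A\|_2$. Set $n=0$.

Step 2: Put $\eta_n=f(P_n)$. Apply Algorithm 1 to $(P_n,\eta_n,\Delta_n)$ to obtain $\widehat P$.

Step 3: If $\operatorname{tr}(\widehat P\Phi(\eta_n))<\Delta_n/16$, set $\Delta_{n+1}=\Delta_n/2$. Otherwise set $\Delta_{n+1}=\Delta_n$.

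Step 4: If $f(s(P_n))-\eta_n\ge\frac12(f(\widehat P)-\eta_n)$, set $P_{n+1}=s(P_n)$. Otherwise set $P_{n+1}=\widehat P$.

Step 5: Increase $n$ by one and go to Step 2.

*Theorem 2:* For every initial point, and without any assumption on the multiplicities of the eigenvalues of $\Phi^*$, Algorithm 3 has the following properties.

(a) For every map $s$ and all $n\ge0$,

$$\frac{\eta^*-f(P_n)}{\eta^*}\le\kappa^2\,\frac{\Delta_0}{\|A\|_2}\,2^{-\lfloor n/64\rfloor}.\tag{31}$$

(b) Let $s$ have order $p$ with constant $K$, and put

$$n_0:=64\big\lceil\log_2(16\kappa\Gamma^2K^2\Delta_0/\gamma)\big\rceil.$$

Then $P_{n+1}=s(P_n)$ for all $n\ge n_0$. The iterates converge to a global maximizer $P^*$, and for $n\ge n_0$,

$$\|P_n-P^*\|_F\le2\cdot2^{-p^{\,n-n_0}},\qquad\|P_{n+1}-P^*\|_F\le2K^p\|P_n-P^*\|_F^p.\tag{32}$$

(c) If $s$ is Algorithm 2, then (b) holds with $p=2q$ and

$$n_0\le C\log(4\kappa^2\Delta_0/\gamma),$$

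where $C$ is absolute. Each iteration uses at most $3k+J$ shifted factorizations, and no eigenvalue problem of size larger than $k(J+2)$.

*Proof:* (a) Since $\operatorname{tr}(P_n\Phi(\eta_n))=0$, the gain in Lemma 5 is $\operatorname{tr}(\widehat P\Phi(\eta_n))$. It is nonnegative, so Step 4 ensures

$$\eta_{n+1}-\eta_n\ge\tfrac12(f(\widehat P)-\eta_n)\ge0.$$

We claim that $\Delta_n\ge\varphi(\eta_n)$ for all $n$. This holds for $n=0$, because $\eta_0\ge0$. If Step 3 halves $\Delta_n$, then Lemma 5 and (5) give $\varphi(\eta_n)<\Delta_n/2$. Since $\varphi(\eta_{n+1})\le\varphi(\eta_n)$, the claim follows by induction.

If Step 3 does not halve $\Delta_n$, then (14) gives $\eta_{n+1}-\eta_n\ge\Delta_n/(32T_n)$. Lemma 3 therefore applies with $\alpha=1/32$, and

$$\tau_-(\eta^*-\eta_n)\le\delta_*(P_n)\le\kappa\Delta_0\,2^{-\lfloor n/64\rfloor}.\tag{33}$$

As $A\succeq0$, we have $\eta^*\ge\|A\|_2/\tau_+$. This proves (31).

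(b) From $\eta^*\le k\|A\|_2/\tau_-$ we get

$$L\le\max\{\|A\|_2,\eta^*\|B\|_2\}\le\kappa\Delta_0.$$

In particular, $n_0>0$. By (33) and Lemma 1, $Ke(P_n)\le1/(2\Gamma)$ for all $n\ge n_0$.

For such $n$, write $e=e(P_n)$. Then $e(s(P_n))\le Ke^2$, and (5) and (9) give

$$\eta^*-f(s(P_n))\le\frac{LK^2e^4}{\tau_-}\le2\Gamma(Ke)^2(\eta^*-\eta_n)\le\tfrac12(\eta^*-\eta_n).$$

Since $f(\widehat P)\le\eta^*$, Step 4 accepts $s(P_n)$. Lemma 4 now gives (32).

(c) Apply Lemma 6, and note that $1\le\Gamma\le2\kappa^2\Delta_0/\gamma$. This gives the order and the bound on $n_0$. Algorithm 1 uses at most $k$ Cholesky attempts, $k-1$ factorizations for far columns and $J+1$ for near columns. Algorithm 2 uses at most $k$ more. ■

If $\Delta_0$ is within a constant factor of $k\|A\|_2$, then (31) gives relative accuracy $\varepsilon\le1/2$ in $O(\log(k\kappa/\varepsilon))$ iterations. A cruder choice, such as $\Delta_0=k\|A\|_F$, enters only through its logarithm.

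The theorem also covers the inner algorithms considered in [1].

*Corollary 1:* Suppose that $P^*$ is the unique maximizer of $f$. Suppose that the map (2) satisfies $\|s(P)-P^*\|_F=O(\|P-P^*\|_F^2)$, which is the local conclusion of [1, Theorem 3]. Then Algorithm 3 with this map converges to $P^*$ from every initial point, satisfies (31), and is quadratically convergent.

*Proof:* The map $s$ satisfies (15) with $p=2$ and a sufficiently large $K$. ■

## V. SHARPNESS OF THE GLOBAL BOUNDS

Theorem 1 reduces the initial error by a factor $\varepsilon$ in $O(\alpha^{-1}\log(\kappa/\varepsilon))$ iterations. For $\alpha\le1/2$ and $\varepsilon\le1/4$, this is optimal up to an absolute factor.

To see this, take $k=1$, $m=2$, $A=\operatorname{diag}(1,0)$ and $B=\operatorname{diag}(1,\kappa)$. Let $t$ be the upper left entry of $P$. For $\eta=f(P)$, the objective of the subproblem is affine in this entry, vanishes at $t$, and is maximal at $1$. Hence the inner step $t\mapsto t+\alpha(1-t)$ satisfies (17) with equality. Starting from $t=0$, the initial error is $1$, and

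$$\eta^*-f(P_n)\ge\frac{\kappa(1-\alpha)^n}{1+\kappa(1-\alpha)^n}.$$

An error of at most $\varepsilon$ therefore requires $n\ge(2\alpha)^{-1}\log(\kappa/(2\varepsilon))$.

Next, consider deterministic methods that access $A$ only through the following calls:

- a matrix-vector product;
- a shifted solve, in the minimum norm least squares sense, with the compression of $A$ to the orthogonal complement of at most $k$ given vectors;
- a test whether $z$ exceeds all eigenvalues of such a compression, which returns some witness if it does not.

For fixed $k$ and $q$, Algorithm 3 with Algorithm 2 makes a bounded number of these calls per iteration, and Theorem 2 holds for any choice of witnesses. In this model, no bound that is uniform in the dimension and the gaps can decay faster than geometrically.

*Theorem 3:* Let $B=I$ and $m\ge(n+2)(k+2)$. For every such method that makes at most $n$ calls, there are a matrix $0\preceq A\preceq I$ and valid answers for which its output $P$ satisfies $\eta^*-f(P)\ge2^{-n}$.

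*Proof:* We define $A$ on a growing invariant subspace $\mathcal E$, initially $\{0\}$. We also maintain an interval $[a,b]$, initially $[0,1]$, such that all eigenvalues on $\mathcal E$ are at most $a$.

At each call, adjoin the real and imaginary parts of the supplied vectors to $\mathcal E$, and let $A$ vanish on the new orthogonal directions. The answers to products and solves are then determined by $A|_{\mathcal E}$.

For a test at $z$, put $c=(a+b)/2$. If $z>c$, answer affirmatively and replace $b$ by $c$. Otherwise adjoin a unit vector $w\perp\mathcal E$ with $Aw=cw$, return it as the witness, and replace $a$ by $c$. Each call increases $\dim\mathcal E$ by at most $k+2$.

At the end, adjoin the range of the output $P$ in the same way as supplied vectors. On $\mathcal E^\perp$, give $A$ the eigenvalue $b$ with multiplicity $k$, and zero otherwise. Since $A\preceq bI$, all affirmative answers are valid. Finally, $\eta^*=b$, $f(P)\le a$ and $b-a\ge2^{-n}$. ■

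The numerical constants in Theorem 2 have not been optimized, and we make no claims about rounding errors or practical running times.
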